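\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\h}{\mathcal H}
\newcommand{\id}{\mathbb I}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Cl}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quantum minimum description length for arbitrary spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, including its additive constant, the memory needed to store $n$ copies of a density matrix with vanishing error when the spectrum is known and the eigenbasis is not. Hayden, Maloney, Wang and Yang found this constant for a fixed spectrum with distinct positive eigenvalues. We allow arbitrary multiplicities and prove bounds at every finite $n$. The formula therefore persists as the dimension grows or the spectral gaps close, provided that $n$ is polynomially large in the dimension and inverse gap and the error is small compared with the gap divided by the rank. For a fixed spectrum and a fixed error $\delta$, we find the first-order correction to the constant as $\delta\to0$ and its asymptotics as $\delta\to1$. For normalized projectors we find the constant at every $0<\delta<1$. We also compute, for a fixed spectrum and vanishing error, the exact saving available to an encoder that is told the eigenbasis.
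\end{abstract}

\section{Introduction}\label{sec:intro}

Many copies of a state with known eigenvalues can be stored in a memory of polynomial dimension, because only the eigenbasis has to be remembered. Hayden, Maloney, Wang and Yang (HMWY)~\cite{HMWY} call the optimal cost the \emph{quantum minimum description length}. They computed it up to $o(1)$ under three restrictions: the positive eigenvalues are distinct, the dimension and spectrum are fixed, and the error vanishes. We remove the first restriction and relax the other two.

Let $\rho=\operatorname{diag}(x_1,\ldots,x_d)$ be a state of rank $r$ with $x_1\ge\cdots\ge x_d\ge0$, and put $\rho_g=g\rho g^\dagger$ for $g\in\mathrm U(d)$. We always assume $\rho\ne\id/d$, since that state needs no memory. A code consists of an encoding channel $\E$ from $(\mathbb C^d)^{\otimes n}$ to a memory $M_n$ and a decoding channel $\D$, both independent of $g$. Its cost is $|M_n|=\log\dim M_n$, with classical registers included and $\log$ taken in base two. Its \emph{worst-case} and \emph{average} errors are the supremum and the Haar average over $g$ of
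\[
\tfrac12\|\D\circ\E(\rho_g^{\otimes n})-\rho_g^{\otimes n}\|_1 .
\]
Let $\R=\{(i,j):x_i>x_j\}$ and $m=|\R|$, and define
\begin{equation}\label{eq:L}
L(n,x)=\sum_{(i,j)\in\R}\log\frac{n(x_i-x_j)}{j-i}.
\end{equation}
Our finite-size corrections involve
\[
\Delta=\min_{(i,j)\in\R}(x_i-x_j),\qquad
\Gamma=\sum_{(i,j)\in\R}\frac1{x_i-x_j},\qquad
\eps_n=\frac{r\Gamma}{\sqrt n}.
\]

\begin{thm}[Optimal memory cost for every spectrum]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n$, $d$ and $x$.
\begin{enumerate}
\item[(a)] Some code has $|M_n|\le L(n,x)+3\eps_n^2$ and worst-case error at most $16\eps_n$.
\item[(b)] Every code with average error $\overline\delta$ satisfies
\[
\dim M_n\ge 2^{L(n,x)}\Bigl[1-\frac{Cr}{\Delta}\,(\overline\delta+\eps_n)\Bigr].
\]
\end{enumerate}
In particular, for every fixed spectrum, the cost $L(n,x)+o(1)$ is attained with error $O(n^{-1/2})$, and vanishing average error forces $\liminf_n\,[|M_n|-L(n,x)]\ge0$.
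\end{thm}

For distinct positive eigenvalues, $\prod_\R(j-i)=\prod_{k=d-r}^{d-1}k!$, and we recover \cite[Theorem~1]{HMWY} without the factor $\log n$ in its error. The extension to repeated eigenvalues was anticipated in~\cite{letter}. Comparing \eqref{eq:L} with Eq.~(B2) of that letter shows that, for every fixed spectrum, the cost is half the physical free entropy at resolution $1/n$, up to $o(1)$ and an offset determined by the multiplicities.

The dimension and spectrum may also vary with $n$. Whenever $r\eps_n/\Delta\to0$, the theorem identifies $L(n,x)+o(1)$ as the optimal cost among sequences of codes with error $o(\Delta/r)$. This covers the following regimes.
\begin{itemize}
\item The dimension is fixed and $\Delta n^{1/4}\to\infty$.
\item The nonzero eigenvalues are fixed and $d=o(\sqrt n)$. This range is maximal for pure states, whose cost $\log\binom{n+d-1}{d-1}$ exceeds $L$ by $\sum_{k<d}\log(1+k/n)$.
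\item The spectrum is equally spaced, $x_i\propto d+1-i$, and $d\le n^{1/15}$.
\end{itemize}

Our second result describes how the constant moves when the error does not vanish. Attach to each $\alpha=(i,j)\in\R$ a bosonic mode with
\[
q_\alpha=\frac{x_j}{x_i},\qquad N_\alpha=\frac{x_j}{x_i-x_j}.
\]
Let $\theta_N$ be the thermal state with these mean occupations. It is diagonal in the number basis, with entries $\theta_N(k)=\prod_\alpha N_\alpha^{k_\alpha}/(N_\alpha+1)^{k_\alpha+1}$ for $k\in\mathbb Z_{\ge0}^\R$. Write $\partial_\alpha$ for the right derivative in $N_\alpha$, and set
\begin{equation}\label{eq:c}
c(x)=\min_{w}\frac12\Bigl\|\sum_{\alpha\in\R}w_\alpha\,\partial_\alpha\theta_N\Bigr\|_1 ,
\end{equation}
where $w$ runs over probability vectors. The signed measure inside the norm has first moment $w\ne0$, so $c(x)>0$. Let $\kappa_-(\delta)$ be the $\liminf$, as $n\to\infty$, of the least value of $2^{-L(n,x)}\dim M_n$ among codes with average error at most $\delta$. Let $\kappa_+(\delta)$ be the corresponding $\limsup$ for worst-case error. Thus $\kappa_-\le\kappa_+$.

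\begin{thm}[Memory cost at fixed error]\label{thm:fixed}
Fix $d$ and $x$, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] We have $\kappa_-(\delta)\ge1-\delta/c(x)$. As $\delta\to0$, $\kappa_+(\delta)\le1-\delta/c(x)+O_x(\delta^2)$.
\item[(b)] If $\rho$ is proportional to a projector, then $\kappa_-(\delta)=\kappa_+(\delta)=1-\delta$.
\item[(c)] Let $m_0$ be the number of pairs with $x_i>x_j>0$. As $\delta\to1$,
\[
\kappa_\pm(\delta)\sim\frac{m_0!\,(1-\delta)}{[-\ln(1-\delta)]^{m_0}}\prod_{x_i>x_j>0}\ln\frac{x_i}{x_j}.
\]
\end{enumerate}
\end{thm}

For a qubit with $q=x_2/x_1$, Eq.~\eqref{eq:c} gives $c(x)=(1-q)^2\max_{k\ge0}(k+1)q^k$, which is asymptotic to $2\Delta/e$ as $\Delta\to0$. The factor $1/\Delta$ multiplying $\overline\delta$ in Theorem~\ref{thm:main}(b) is therefore unavoidable. We do not claim that our dependence on $r$ is optimal, and we do not determine $\kappa_\pm$ at intermediate errors for general spectra.

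The same tools measure what the encoder loses by not knowing $g$. In a \emph{visible} code, $\E(\rho_g^{\otimes n})$ is replaced by an arbitrary measurable family of memory states $\sigma_g$.

\begin{thm}[Visible memory cost]\label{thm:visible}
Fix $d$ and $x$, and put $L_{\mathrm{vis}}=L(n,x)+\sum_{\alpha\in\R}\log(1-q_\alpha)$. There are visible codes with cost $L_{\mathrm{vis}}+o(1)$ and vanishing worst-case error. All visible codes with vanishing average error satisfy $\liminf_n\,[|M_n|-L_{\mathrm{vis}}]\ge0$.
\end{thm}

Our memory is an irreducible representation whose highest weight has the same repetitions as $x$. We reach it with the cloning channels of HMWY, which we analyze through two operator inequalities. For the converse, we write the stored state as a random rotation of a coherent state. Covariant channels commute with this randomization, so a code for the mixed state also preserves the coherent state, and that forces a large memory.

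Section~\ref{sec:background} discusses earlier work and fixes notation. Section~\ref{sec:cloner} proves the operator inequalities, and Sections~\ref{sec:direct} and~\ref{sec:converse} prove Theorem~\ref{thm:main}. Section~\ref{sec:fixed} proves Theorems~\ref{thm:fixed} and~\ref{thm:visible}. The estimate behind the finite converse is deferred to Section~\ref{sec:gap}.

\section{Background}\label{sec:background}

\subsection{Related work}

Yang, Chiribella and Hayashi~\cite{YCH} compressed qubits by cloning all Schur blocks into one, using Werner's map~\cite{Werner}. Yang, Bai, Chiribella and Hayashi~\cite{YBCH} obtained the leading cost for generic qudit families by localizing the state and passing to a Gaussian model. From HMWY~\cite{HMWY} we take the generalized cloning channels, the transfer of a code to a single representation, and the use of Schur's lemma to bound its memory. Their converse divides the error by the gap below the largest eigenvalue of the representation state. Their bound on that gap is $2^{-\Omega(d^2)}$ for equally spaced spectra; here it is replaced by a quantity of order $\Delta/r$. Fei and Wang~\cite{FW} used the same channels for optimal cloning of simple full-rank spectra and of normalized projectors. Dimension ratios for Cartan components also control the de Finetti theorem of~\cite{CKMR}.

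The bosonic limit in Section~\ref{sec:fixed} is a form of local asymptotic normality. See~\cite{GK,KG} for simple spectra, \cite{LN} for low rank, and~\cite{YT} for general unitary orbits. We include a proof of the version we need. Mixtures of coherent states were used in this context in~\cite{GK}, and stochastic ordering of photon numbers was used by Gu\c{t}\u{a} and Matsumoto~\cite{GM} to optimize Gaussian cloning. Counting dimensions with a concentration operator goes back to work such as Landau's~\cite{Landau}. Visible compression of independently drawn mixed signals is studied in~\cite{Horodecki,Hayashi}.

\subsection{Schur--Weyl duality}

For a partition $\lambda$ with at most $d$ rows, let $\pi_\lambda$ be the corresponding polynomial representation on $\h_\lambda$. It is defined on all $d\times d$ matrices and satisfies $\pi_\lambda(A^\dagger)=\pi_\lambda(A)^\dagger$. Its dimension is
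\begin{equation}\label{eq:weyl}
d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}.
\end{equation}
We write $v_\lambda$ for a unit highest-weight vector and $E_{ij}$ for the Lie algebra action of the matrix unit $e_{ij}$. We set $\lambda_{d+1}=0$. If $\lambda$ has at most $r$ rows, put $s_\lambda=\Tr\pi_\lambda(\rho)$ and $\rho_\lambda=\pi_\lambda(\rho)/s_\lambda$. The largest eigenvalue of $\pi_\lambda(\rho)$ is $x^\lambda=\prod_{i\le r}x_i^{\lambda_i}$.

The Schur transform gives
\[
\rho^{\otimes n}\simeq\bigoplus_{\lambda\vdash n}p(\lambda)\,\rho_\lambda\otimes\frac{\id_{\mathcal M_\lambda}}{\dim\mathcal M_\lambda}.
\]
The distribution $p$ depends only on the nonzero eigenvalues and is supported on partitions with at most $r$ rows. O'Donnell and Wright~\cite[Theorem~1.1]{OW} proved that $\mathbb E_p\|\lambda/n-x\|_2^2\le d/n$ for every spectrum. Applying this in dimension $r$, and then Cauchy--Schwarz, gives
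\begin{equation}\label{eq:OW}
\mathbb E_p\|\lambda-nx\|_1\le r\sqrt n .
\end{equation}

\section{Cloning channels for repeated eigenvalues}\label{sec:cloner}

Group the indices into blocks on which $x$ is constant. Call a partition $\mu$ \emph{adapted} if it has at most $r$ rows and is constant on each block. Block upper triangular matrices then preserve the line $\mathbb Cv_\mu$. By the Poincar\'e--Birkhoff--Witt theorem,
\begin{equation}\label{eq:PBW}
\h_\mu=\operatorname{span}\Bigl\{\prod_{(i,j)\in\R}E_{ji}^{k_{ij}}\,v_\mu:\ k\in\mathbb Z_{\ge0}^\R\Bigr\}
\end{equation}
for any fixed order of the factors.

Let $\lambda=\mu+\omega$ with $\omega$ a partition. The Cartan isometry $V:\h_\lambda\to\h_\mu\otimes\h_\omega$ is the intertwiner with $Vv_\lambda=v_\mu\otimes v_\omega$. Schur's lemma gives $\Tr_\omega VV^\dagger=(d_\lambda/d_\mu)\id$. Hence the generalized cloner of~\cite{HMWY} and its reverse,
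\[
\Cl_{\mu\to\lambda}(X)=\frac{d_\mu}{d_\lambda}V^\dagger(X\otimes\id)V,\qquad
\Cl_{\lambda\to\mu}(X)=\Tr_\omega(VXV^\dagger),
\]
are covariant channels. When positive eigenvalues repeat, the ratio $d_\mu/d_\lambda$ tends to zero for the typical pairs that we need. The next bound involves only its factors between different blocks.

\begin{thm}[Cloning accuracy]\label{thm:clone}
Let $\mu$ be adapted, let $\omega$ be a partition with at most $r$ rows, and put
\[
\lambda=\mu+\omega,\qquad
\chi=\prod_{(i,j)\in\R}\frac{\mu_i-\mu_j+j-i}{\lambda_i-\lambda_j+j-i}.
\]
Then $\Cl_{\mu\to\lambda}(\rho_\mu)\ge\chi\rho_\lambda$ and $\rho_\mu\ge\chi\,\Cl_{\lambda\to\mu}(\rho_\lambda)$. In each direction, the trace distance between the output and its target is at most
\begin{equation}\label{eq:clone}
1-\chi\le\sum_{(i,j)\in\R}\frac{\omega_i-\omega_j}{\lambda_i-\lambda_j+j-i}.
\end{equation}
\end{thm}

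\begin{lem}[Character inequality]\label{lem:char}
Under the same assumptions, $s_\lambda/d_\lambda\ge\chi\,x^\omega s_\mu/d_\mu$.
\end{lem}

\begin{proof}
Let $W\subseteq\h_\omega$ be the module generated by $v_\omega$ under the block diagonal subgroup. It is irreducible with highest weight $\omega$. Within a block, $\omega$ and $\lambda$ have the same row differences, so \eqref{eq:weyl} gives $\dim W=\chi d_\lambda/d_\mu$. Since $\rho$ commutes with the subgroup, $\pi_\omega(\rho)$ acts on $W$ as $x^\omega$.

We claim that $V^\dagger$ is injective on $\h_\mu\otimes W$. The range of $V$ is invariant and contains $v_\mu\otimes v_\omega$. As $\mu$ is adapted, it contains $v_\mu\otimes W$. It therefore contains $\pi_\mu(T)v_\mu\otimes\pi_\omega(T)w$ for all $w\in W$ and all block lower triangular $T$ with identity diagonal blocks. The vector $\pi_\omega(T)w-w$ is orthogonal to $W$, because its weights have different block sums from $\omega$. Thus a vector of $\h_\mu\otimes W$ annihilated by $V^\dagger$ is orthogonal to every $\pi_\mu(T)v_\mu\otimes w$. These vectors span $\h_\mu\otimes W$ by \eqref{eq:PBW}, which proves the claim.

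Consequently the positive operator $\pi_\lambda(\rho)$ has an invariant subspace on which it is similar to $x^\omega\pi_\mu(\rho)\otimes\id_W$. Taking traces gives $s_\lambda\ge x^\omega s_\mu\dim W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clone}]
From $\pi_\omega(\rho)\le x^\omega\id$ we obtain
\[
s_\lambda\rho_\lambda=V^\dagger\bigl(\pi_\mu(\rho)\otimes\pi_\omega(\rho)\bigr)V
\le x^\omega s_\mu\frac{d_\lambda}{d_\mu}\,\Cl_{\mu\to\lambda}(\rho_\mu).
\]
For the reverse channel, put $S_\mu=\pi_\mu(\sqrt\rho)$ and $S_\omega=\pi_\omega(\sqrt\rho)$. The intertwining relation gives
\[
s_\lambda\,\Cl_{\lambda\to\mu}(\rho_\lambda)
=S_\mu\Tr_\omega\bigl[(\id\otimes S_\omega)VV^\dagger(\id\otimes S_\omega)\bigr]S_\mu
\le x^\omega S_\mu\bigl(\Tr_\omega VV^\dagger\bigr)S_\mu
=x^\omega s_\mu\frac{d_\lambda}{d_\mu}\,\rho_\mu .
\]
Lemma~\ref{lem:char} now yields both operator inequalities. Two states with $\sigma\ge\chi\sigma'$ are at trace distance at most $1-\chi$. Finally, \eqref{eq:clone} follows from $1-\prod(1-a_l)\le\sum a_l$ for $a_l\in[0,1]$.
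\end{proof}

\section{Achievability}\label{sec:direct}

For the rest of the paper the target is the adapted partition $\Lambda_i=\lfloor nx_i\rfloor$, and
\[
U=\pi_\Lambda|_{\mathrm U(d)},\qquad \tau=\rho_\Lambda,\qquad v=v_\Lambda,\qquad P=\ket v\bra v .
\]
For an operator $X$ on $\h_\Lambda$ we write $X_g=U(g)XU(g)^\dagger$. Given $\lambda\vdash n$ with at most $r$ rows, define $\mu=\mu(\lambda)$ by
\[
\mu_i-\mu_{i+1}=\min\{\lambda_i-\lambda_{i+1},\ \Lambda_i-\Lambda_{i+1}\},\qquad1\le i\le d.
\]
Then $\mu$ is adapted, and both $\omega=\lambda-\mu$ and $\omega'=\Lambda-\mu$ are partitions with at most $r$ rows. We use the scheme of~\cite{YCH,HMWY}, but pass through $\mu$ instead of padding the target.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Encoder $\mathcal A_n$.} Measure the Schur label $\lambda$, discard $\mathcal M_\lambda$, and apply $\Cl_{\mu\to\Lambda}\circ\Cl_{\lambda\to\mu}$. If $\lambda$ has more than $r$ rows, output $\id/d_\Lambda$.

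\medskip
\textbf{Decoder $\mathcal B_n$.} Draw a fresh label $\lambda$ from $p$ and apply $\Cl_{\mu\to\lambda}\circ\Cl_{\Lambda\to\mu}$. Adjoin the maximally mixed state on $\mathcal M_\lambda$ and undo the Schur transform.
\end{minipage}}
\end{center}

\begin{prop}[Reduction to one representation]\label{prop:reduce}
We have $0\le\log d_\Lambda-L(n,x)\le3\eps_n^2$, and for every $g$,
\[
\tfrac12\|\mathcal A_n(\rho_g^{\otimes n})-\tau_g\|_1\le8\eps_n,\qquad
\tfrac12\|\mathcal B_n(\tau_g)-\rho_g^{\otimes n}\|_1\le8\eps_n .
\]
\end{prop}

\begin{proof}
For $(i,j)\in\R$,
\begin{equation}\label{eq:rows}
n(x_i-x_j)\le\Lambda_i-\Lambda_j+j-i\le n(x_i-x_j)+d .
\end{equation}
The remaining factors of \eqref{eq:weyl} equal one. Hence $0\le\log d_\Lambda-L\le(\log e)\,d\Gamma/n$. This is at most $3\eps_n^2$, because $\Gamma\ge m\ge d-1\ge d/2$.

For the error we may take $g=\id$, by covariance. Put $D_\lambda=\|\lambda-\Lambda\|_1$. The definition of $\mu$ gives
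\[
(\omega_1-\omega_d)+(\omega'_1-\omega'_d)
=\sum_{i<d}\bigl|(\lambda-\Lambda)_i-(\lambda-\Lambda)_{i+1}\bigr|\le2D_\lambda .
\]
If $D_\lambda\le n\Delta/2$, then \eqref{eq:rows} implies $\lambda_i-\lambda_j+j-i\ge n(x_i-x_j)/2$ on $\R$. Two applications of \eqref{eq:clone} show that the conversions $\rho_\lambda\to\tau$ and $\tau\to\rho_\lambda$ each have error at most $4D_\lambda\Gamma/n$. If $D_\lambda>n\Delta/2$, this bound exceeds one and holds trivially. By \eqref{eq:OW}, $\mathbb E_pD_\lambda\le r\sqrt n+r\le2r\sqrt n$. Averaging over $\lambda$ proves both estimates.
\end{proof}

Theorem~\ref{thm:main}(a) follows by taking $\E=\mathcal A_n$ and $\D=\mathcal B_n$.

\section{Converse}\label{sec:converse}

The state $\tau$ is a mixture of the coherent states $P_g$. Indeed, Schur's lemma gives $\id=d_\Lambda\int P_g\,\dd g$, so
\[
\pi_\Lambda(\rho)=d_\Lambda\int\pi_\Lambda(\sqrt\rho\,g)\,P\,\pi_\Lambda(\sqrt\rho\,g)^\dagger\,\dd g .
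\]
Write $\sqrt\rho\,g=g'T$ with $g'$ unitary and $T$ upper triangular. The integrand is then a nonnegative multiple of $P_{g'}$. Thus there is a probability measure $\nu$ on $\mathrm U(d)$ with
\begin{equation}\label{eq:mixture}
\tau=\int P_g\,\dd\nu(g).
\end{equation}

\begin{prop}[Memory bound for mixtures of coherent states]\label{prop:memory}
Let $\nu$ satisfy \eqref{eq:mixture}, let $0\le A\le\id$, and put $\widetilde A=\int U(g)^\dagger AU(g)\,\dd\nu(g)$. Suppose that
\begin{equation}\label{eq:gap}
\bra v\widetilde A\ket v-\bra\psi\widetilde A\ket\psi\ge\gamma>0
\end{equation}
for every unit weight vector $\psi\perp v$. Then every code for $n$ copies with average error $\overline\delta$ satisfies
\[
\dim M_n\ge d_\Lambda\Bigl(1-\frac{\overline\delta+16\eps_n}{\gamma}\Bigr).
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:reduce} and contractivity, the channels $\E'=\E\circ\mathcal B_n$ and $\D'=\mathcal A_n\circ\D$ recover $\tau_g$ with average error at most $\delta'=\overline\delta+16\eps_n$. The twirled channel
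\[
\Phi(X)=\int U(g)^\dagger\,\D'\bigl(\E'(X_g)\bigr)\,U(g)\,\dd g
\]
is covariant and satisfies $\frac12\|\Phi(\tau)-\tau\|_1\le\delta'$. Since $\E'(P_g)\le\id_{M_n}$,
\[
F:=\Tr[P\,\Phi(P)]\le\int\Tr[P_g\,\D'(\id_{M_n})]\,\dd g=\frac{\dim M_n}{d_\Lambda}.
\]
By covariance, $\Phi(P)$ commutes with the diagonal torus. It is therefore a mixture of $P$, with probability $F$, and weight vectors orthogonal to $v$. Covariance and \eqref{eq:mixture} also give $\Phi(\tau)=\int\Phi(P)_g\,\dd\nu(g)$. Hence
\[
\delta'\ge\Tr\bigl[A(\tau-\Phi(\tau))\bigr]=\Tr\bigl[\widetilde A(P-\Phi(P))\bigr]\ge\gamma(1-F).\qedhere
\]
\end{proof}

\begin{prop}[Uniform gap]\label{prop:gap}
There are absolute constants $\eps_0,c_0>0$ such that, if $\eps_n\le\eps_0$, then \eqref{eq:gap} holds for some $0\le A\le\id$ with $\gamma=c_0\Delta/r$.
\end{prop}

\begin{proof}
See Section~\ref{sec:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
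Take $C=\max\{16/c_0,1/\eps_0\}$. We may assume that the claimed lower bound is positive. Since $r/\Delta\ge1$, this implies $\eps_n\le\eps_0$. Now combine Propositions~\ref{prop:memory} and~\ref{prop:gap} with $d_\Lambda\ge2^L$.
\end{proof}

\section{Fixed error and visible compression}\label{sec:fixed}

In this section $x$ is fixed and $n\to\infty$. Thus $\eps_n\to0$ and $d_\Lambda=(1+o(1))2^L$.

\subsection{The bosonic limit}

Let $K$ be the group of block diagonal unitaries, and let $\Omega=\mathrm U(d)/K$ with base point $o$. The states $P_g$ and $\tau_g$ depend only on $y=gK$, so we also write $P_y$ and $\tau_y$. For $z\in\mathbb C^\R$ put
\[
X(z)=\sum_{\alpha=(i,j)\in\R}\frac{z_\alpha e_{ji}-\bar z_\alpha e_{ij}}{\sqrt{x_i-x_j}},\qquad
g_n(z)=e^{X(z)/\sqrt n}.
\]
The map $z\mapsto g_n(z)K$ is a chart on a ball of radius proportional to $\sqrt n$. The norm $|z|$ on the tangent vectors $X(z)$ is $K$-invariant, so it defines an invariant Riemannian distance $\dist_1$ on $\Omega$. In our chart, $\dist_n=\sqrt n\dist_1$ converges to the Euclidean distance, uniformly on bounded sets. Let $\vol_n$ be the invariant measure of total mass $d_\Lambda$, so that $\int P_y\,\dd\vol_n(y)=\id$.

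On the $m$-mode Fock space $\mathcal F$, write $\mathsf D(z)$ for the displacement operators and $\ket z=\mathsf D(z)\ket0$ for the coherent vectors.

\begin{lem}[Bosonic limit]\label{lem:boson}
There are isometries $J_n:\h_\Lambda\to\mathcal F$ with $J_nv=\ket0$ such that:
\begin{enumerate}
\item[(i)] $J_nU(g_n(z_n))J_n^\dagger\to\mathsf D(z)$ strongly whenever $z_n\to z$;
\item[(ii)] $J_n\tau J_n^\dagger\to\theta_N$ in trace norm;
\item[(iii)] the density of $\vol_n$ in the chart tends to $\pi^{-m}$, uniformly on bounded sets;
\item[(iv)] any measures $\nu_n$ satisfying \eqref{eq:mixture}, projected to $\Omega$ and read in the chart, converge weakly to the centered circular Gaussian $\nu_\infty$ with independent coordinates and $\mathbb E|z_\alpha|^2=N_\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

We use the standard quantum-limited attenuators and amplifiers~\cite{CGH}, mode by mode. An attenuator of transmissivity $\eta$ sends $\theta_N$ displaced by $z$ to $\theta_{\eta N}$ displaced by $\sqrt\eta\,z$. Following it by the amplifier of gain $1/\eta$ gives the channel of random Gaussian displacements with $\mathbb E|z|^2=1/\eta-1$.

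\subsection{Achievability}

Attenuation shrinks phase-space volume, and with it the memory. We apply it separately on small cells of $\Omega$, which lets us choose every transmissivity freely.

\begin{prop}[Local Gaussian codes]\label{prop:local}
Fix $\xi\in[0,\infty)^\R$ and $\zeta>0$, and put $\eta_\alpha=1/(1+\xi_\alpha)$. For all large $n$ there is a code with
\[
\dim M_n\le(1+\zeta)\,2^L\prod_\alpha\eta_\alpha
\]
and worst-case error at most $\frac12\|\theta_{N+\xi}-\theta_N\|_1+\zeta$. There is also a visible code with the same memory and worst-case error at most $\frac12\|\theta_\xi-\theta_N\|_1+\zeta$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:reduce} it suffices to store the states $\tau_y$. We choose a small $\beta>0$, then a large radius $R$, then a larger $R'$, and finally let $n\to\infty$. All balls and neighborhoods in $\Omega$ refer to $\dist_n$.

\emph{Cells.} Cut $\Omega$ into finitely many pieces with null boundaries, each relatively compact in a fixed coordinate chart. Subdivide them by coordinate grids of mesh $R'/\sqrt n$. The resulting cells $C_l$ have diameter $O(R')$. Let $C_l^+$ be the $2R$-neighborhood of $C_l$. For $R'\ge R$ and large $n$, each point lies in $O(1)$ of these neighborhoods. The points lying in more than one have relative volume $O(R/R')+o(1)$. We may therefore arrange that
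\[
\sum_l\vol_n(C_l^+)\le(1+\beta)d_\Lambda .
\]
Choose $h_l\in\mathrm U(d)$ with $h_lK\in C_l$. Let $Z_l$ be the image of $C_l^+$ in the chart $z\mapsto h_lg_n(z)K$. All $Z_l$ lie in one bounded set.

\emph{Memory.} Define $T_l=\pi^{-m}\int_{\sqrt\eta Z_l}\ket z\bra z\,\dd^{2m}z$, so that $0\le T_l\le\id$. Let $\Pi_l$ be its spectral projector for $[1-\beta,1]$. Then
\begin{equation}\label{eq:toeplitz}
\operatorname{rank}\Pi_l\le\frac{\Tr T_l}{1-\beta},\qquad \id-\Pi_l\le\frac{\id-T_l}\beta .
\end{equation}
By Lemma~\ref{lem:boson}(iii), $\Tr T_l=(1+o(1))\vol_n(C_l^+)\prod_\alpha\eta_\alpha$ uniformly in $l$. The memory is $\bigoplus_l\operatorname{ran}\Pi_l$ together with one failure flag. It has the required dimension when $\beta$ is small.

\emph{Locating a cell gently.} Let $f_l(y)$ be the fraction of the volume of the ball $B(y,R)$ that lies in $C_l$. The map $\mathsf T(f)=\int f(y)P_y\,\dd\vol_n(y)$ is positive and unital, so Kadison's inequality gives $\mathsf T(f)^2\le\mathsf T(f^2)$ for real $f$. Hence the operators $Q_l=\mathsf T(\sqrt{f_l})$ satisfy $\sum_lQ_l^2\le\id$. Together with a failure outcome, they are the Kraus operators of a measurement. The same inequality gives
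\[
\sum_l\bigl\|\bigl(Q_l-\sqrt{f_l(y)}\bigr)\sqrt{\tau_y}\bigr\|_2^2
\le\int\sum_l|f_l(y')-f_l(y)|\,\Tr[P_{y'}\tau_y]\,\dd\vol_n(y').
\]
The inner sum is at most the volume of $B(y,R)\triangle B(y',R)$ divided by that of one ball. After this replacement the integral does not depend on $y$, so take $y=o$. By Lemma~\ref{lem:boson}, the probability measure $\Tr[P_{y'}\tau]\,\dd\vol_n(y')$ converges to the Gaussian with density $\pi^{-m}\bra z\theta_N\ket z$. The integral is thus $O(1/R)+o(1)$. Applying the measurement to a purification of $\tau_y$ now shows that its output is within trace distance $O(R^{-1/4})+o(1)$ of $\sum_lf_l(y)\,\tau_y\otimes\ket l\bra l$.

\emph{Encoding and decoding.} On outcome $l$, the encoder applies $J_nU(h_l)^\dagger$ and the attenuators, and then tests $\Pi_l$. It stores the result in the $l$th summand, or the flag if either measurement fails. The decoder reads $l$, amplifies, applies a channel that undoes $J_n$ on its range, and applies $U(h_l)$. On the flag it outputs any fixed state.

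Suppose $f_l(y)>0$, and let $z$ be the coordinate of $y$ in the $l$th chart. For large $n$, the set $Z_l$ contains the Euclidean ball of radius $R/2$ about $z$. By Lemma~\ref{lem:boson}(i) and (ii), the attenuated state is uniformly $o(1)$-close to $\theta_{\eta N}$ displaced by $\sqrt\eta\,z$. The expectation of $\id-T_l$ in this last state is the mass outside $\sqrt\eta Z_l$ of a Gaussian with center $\sqrt\eta\,z$ and fixed covariance. By \eqref{eq:toeplitz}, the test fails with probability $O(\beta^{-1}R^{-2})+o(1)$, and by gentle measurement it disturbs the state by at most a constant times the square root of this probability. Without the test, amplification would give $\theta_{N+\xi}$ displaced by $z$, up to $o(1)$. The embedded target is $\theta_N$ displaced by $z$, also up to $o(1)$. Taking $R$ large proves the first claim.

A visible encoder selects the cell containing $y$, prepares $\ket{\sqrt\eta\,z}$, and tests $\Pi_l$. Amplification then gives $\theta_\xi$ displaced by $z$, up to the same errors.
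\end{proof}

\subsection{Converse}

\begin{prop}[Limiting gap]\label{prop:sharp}
For fixed $x$, every $0<\gamma<c(x)$ and all large $n$, condition \eqref{eq:gap} holds for a suitable choice of $\nu$ and $A$.
\end{prop}

\begin{proof}
Let $\mathcal G(X)=\int\mathsf D(z)X\mathsf D(z)^\dagger\,\dd\nu_\infty(z)$. On mode $\alpha$, this is attenuation by $1-q_\alpha$ followed by amplification by its inverse. The attenuator keeps each photon with probability $1-q_\alpha$. To $j$ photons the amplifier adds $j+1$ independent geometric variables of mean $N_\alpha$. Thus $\mathcal G$ sends the number state $k$ to the mixture of number states
\[
Y_\alpha(k)=G_{\alpha,0}+\sum_{l=1}^{k_\alpha}B_{\alpha,l}\,(1+G_{\alpha,l}).
\]
Here all variables are independent, $G_{\alpha,l}$ is geometric with mean $N_\alpha$, and $B_{\alpha,l}$ is Bernoulli with mean $1-q_\alpha$. The vector $Y(k)$ is nondecreasing in $k$, and $Y(0)$ has law $\theta_N$. For a single photon in mode $\alpha$, the law is $\theta_N+\partial_\alpha\theta_N$. Indeed, the geometric generating function $\phi(s)=1/(1+N_\alpha(1-s))$ satisfies
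\[
\phi\cdot\bigl(q_\alpha+(1-q_\alpha)s\phi\bigr)-\phi=-(1-s)\phi^2=\partial_\alpha\phi .
\]
Consequently, every nonincreasing function $a:\mathbb Z_{\ge0}^\R\to[0,1]$ and every $k\ne0$ satisfy
\begin{equation}\label{eq:order}
\mathbb E\,a(Y(0))-\mathbb E\,a(Y(k))\ge\min_\alpha\ell_\alpha(a),\qquad
\ell_\alpha(a):=-\sum_{k'}a(k')\,\partial_\alpha\theta_N(k').
\end{equation}

Fix a probability vector $w$. The function $\sum_\alpha w_\alpha\partial_\alpha\theta_N$ sums to zero and is nonnegative off the support of $\theta_N$. On the support, its ratio to $\theta_N$ is nondecreasing in $k$. The set where it is negative therefore has a nonincreasing indicator, and
\[
\max_a\sum_\alpha w_\alpha\ell_\alpha(a)=\frac12\Bigl\|\sum_\alpha w_\alpha\partial_\alpha\theta_N\Bigr\|_1 .
\]
The vectors $(\ell_\alpha(a))_\alpha$ form a compact convex set. By the minimax theorem, some $a$ has $\min_\alpha\ell_\alpha(a)=c(x)$. Setting $a$ to zero outside a large box gives a nonincreasing, finitely supported $a$ with $\min_\alpha\ell_\alpha(a)>\gamma$.

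Let $A_\infty$ be diagonal in the number basis with entries $a(k)$. By phase covariance $\mathcal G^\dagger(A_\infty)$ is diagonal, and by \eqref{eq:order} its vacuum entry exceeds all others by at least $\min_\alpha\ell_\alpha(a)$. Take $A=J_n^\dagger A_\infty J_n$. In \eqref{eq:mixture}, represent each coset in the chart by $g_n(z)$. Since $A_\infty$ has finite rank, Lemma~\ref{lem:boson}(i) and (iv) give $J_n\widetilde AJ_n^\dagger\to\mathcal G^\dagger(A_\infty)$ in norm. As $J_nv=\ket0$, condition \eqref{eq:gap} follows.
\end{proof}

For large errors and for visible codes we use a second bound.

\begin{lem}[Visible memory bound]\label{lem:visible}
Put $\Sigma(\kappa)=\sum_k\min\{\theta_N(k),\kappa\}$. Every visible code, and hence every ordinary code, with average error $\overline\delta$ satisfies
\[
\Sigma(\dim M_n/d_\Lambda)\ge1-\overline\delta-o(1),
\]
where the $o(1)$ term does not depend on the code.
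\end{lem}

\begin{proof}
Let $\kappa=\dim M_n/d_\Lambda$, let $\D'=\mathcal A_n\circ\D$, and let $\Pi$ project onto the eigenvalues of $\tau$ above $\kappa$. Since $\sigma_g\le\id_{M_n}$,
\[
\Tr[\Pi\tau]-\overline\delta-8\eps_n\le\int\Tr[\Pi_g\D'(\sigma_g)]\,\dd g
\le\int\Tr[\Pi_g\D'(\id_{M_n})]\,\dd g=\kappa\Tr\Pi .
\]
Thus $\Tr(\tau-\kappa\id)_+\le\overline\delta+8\eps_n$. The left side differs from $\Tr(\theta_N-\kappa\id)_+=1-\Sigma(\kappa)$ by at most $\|J_n\tau J_n^\dagger-\theta_N\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) The lower bound follows from Propositions~\ref{prop:memory} and~\ref{prop:sharp}. For the upper bound, let $w$ attain \eqref{eq:c} and apply Proposition~\ref{prop:local} with $\xi=sw$. Then
\[
\prod_\alpha\eta_\alpha\le\frac1{1+s},\qquad \tfrac12\|\theta_{N+sw}-\theta_N\|_1=c(x)s+O_x(s^2).
\]
A choice $s=\delta/c(x)-O_x(\delta^2)$ makes the last quantity smaller than $\delta$.

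(b) Here $N=0$ and $c(x)=1$. Moreover, $\frac12\|\theta_\xi-\theta_0\|_1=1-\prod_\alpha\eta_\alpha$ for every $\xi$. Proposition~\ref{prop:local} therefore matches the lower bound of (a) at every $\delta$.

(c) Let $B=m_0!\prod_{x_i>x_j>0}\ln(x_i/x_j)$ and $S_\kappa=\{k:\theta_N(k)>\kappa\}$. Counting lattice points in a simplex gives $|S_\kappa|\sim B^{-1}\ln^{m_0}(1/\kappa)$ as $\kappa\to0$. Hence
\[
\Sigma(\kappa)=\int_0^\kappa|S_s|\,\dd s\sim B^{-1}\kappa\ln^{m_0}(1/\kappa).
\]
Lemma~\ref{lem:visible} gives $\Sigma(\kappa_-(\delta))\ge1-\delta$. In the other direction, take $\eta_\alpha=\kappa^{1/m}$ in Proposition~\ref{prop:local}. On $S_\kappa$ we have $|k|=O(\ln(1/\kappa))$, so $\theta_{N+\xi}(k)=(1+o(1))\kappa$ uniformly there. It follows that
\[
1-\tfrac12\|\theta_{N+\xi}-\theta_N\|_1\ge(1-o(1))\,\kappa|S_\kappa|\sim B^{-1}\kappa\ln^{m_0}(1/\kappa).
\]
Inverting the two estimates proves the claim.
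\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visible}]
Apply Proposition~\ref{prop:local} with $\xi=N$, so that $\eta_\alpha=1-q_\alpha$, and let $\zeta$ tend to zero slowly with $n$. For the converse use Lemma~\ref{lem:visible}. The function $\Sigma$ is continuous and nondecreasing, and it equals one only for $\kappa\ge\theta_N(0)=\prod_\alpha(1-q_\alpha)$.
\end{proof}

\section{The uniform gap estimate}\label{sec:gap}

We now prove Proposition~\ref{prop:gap}. The test is $e^{-tH}$ for a suitable energy $H$, with $1/t$ larger than the mean energy of $\tau$. We show that one excitation lowers its expectation, even after the random rotation in \eqref{eq:mixture}.

\subsection{Technical preliminaries}

We identify vectors in $\mathbb R^d$ with diagonal matrices, write $(\cdot,\cdot)$ for the Euclidean inner product, and put $\varrho=(d-1,\ldots,1,0)$. Define
\[
H=\sum_i\Lambda_i(\Lambda_i\id-E_{ii}).
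\]
It acts on the weight $\Lambda-\beta$ as $(\Lambda,\beta)\ge0$. The energy of a coherent state is
\begin{equation}\label{eq:u}
u(g):=\Tr[P_gH]=\tfrac12\|g^\dagger\Lambda g-\Lambda\|_2^2=\tfrac12\sum_{i,j}|g_{ij}|^2(\Lambda_i-\Lambda_j)^2 .
\end{equation}
Assume $\eps_n\le1/2$, and put $b=n\Delta/2$. From $\Gamma\ge1/\Delta$ and $\Gamma\ge d/2$ we get
\begin{equation}\label{eq:b}
b\ge d,\qquad n\Delta^2\ge r/\eps_n^2,\qquad b\le\Lambda_i-\Lambda_j\le2n(x_i-x_j)\quad\text{on }\R .
\end{equation}

\begin{lem}[Mean energy]\label{lem:mean}
If $\eps_n\le1/2$ and $\nu$ satisfies \eqref{eq:mixture}, then $\int u\,\dd\nu=\Tr[\tau H]\le2nr$.
\end{lem}

\begin{proof}
For strictly decreasing $y,\ell\in\mathbb R^d$, let $h(y,\ell)=e^{-(y,\ell)}\det[e^{y_i\ell_j}]$. The Weyl character formula reads
\begin{equation}\label{eq:character}
e^{-(\lambda,y)}\Tr\pi_\lambda(e^y)=\frac{h(y,\lambda+\varrho)}{\prod_{i<j}(1-e^{y_j-y_i})}.
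\end{equation}
Apply Lemma~\ref{lem:char} to the simple spectrum proportional to $e^y$, for which every partition is adapted and $\chi=d_\mu/d_\lambda$. It gives $h(y,\ell+\omega)\ge h(y,\ell)$ whenever $\ell-\varrho$ and $\omega$ are partitions. The function $h$ is continuous, is unchanged by adding a constant vector to an argument, and satisfies $h(y,a\ell)=h(ay,\ell)$ for $a>0$. The inequality therefore extends to all real strictly decreasing $\ell$ and nonincreasing $\omega$.

Since $h$ is symmetric, $h(y+t\Lambda,\Lambda+\varrho)$ is nondecreasing in $t\ge0$. Take $\lambda=\Lambda$ in \eqref{eq:character}, replace $y$ by $y+t\Lambda$, and differentiate the logarithm at $t=0$. This gives
\[
\frac{\Tr[\pi_\Lambda(e^y)H]}{\Tr\pi_\Lambda(e^y)}\le\sum_{(i,j)\in\R}(\Lambda_i-\Lambda_j)\frac{e^{y_j}}{e^{y_i}-e^{y_j}},
\]
because $\Lambda_i=\Lambda_j$ for the other pairs $i<j$. Let $e^y\to x$. By \eqref{eq:b}, $\Tr[\tau H]\le2n\sum_\R x_j\le2nr$.
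\end{proof}

\begin{lem}[Raising operators]\label{lem:raise}
Assume $\eps_n\le1/2$. Let $\psi$ be a unit vector of weight $\Lambda-\beta$ and energy $k=(\Lambda,\beta)$. For real diagonal $Y$ and strictly upper triangular $X$,
\[
|(Y,\beta)|\le\frac{2k}b\|Y\|_2,\qquad \|\pi_\Lambda(e^X)\psi\|^2\le\exp\bigl(6k\|X\|_2^2\bigr).
\]
If $\psi\perp v$, then $k\ge b$.
\end{lem}

\begin{proof}
By \eqref{eq:PBW}, $\beta$ is a sum of roots $e_i-e_j$ with $(i,j)\in\R$. Each contributes at least $b$ to $k$, so there are at most $k/b$ of them. This proves the first and last claims, and also $(\varrho,\beta)\le(d-1)k/b\le k$.

The quadratic Casimir shows that $\sum_{i<j}E_{ij}^\dagger E_{ij}$ acts on the weight $w=\Lambda-\beta$ as the scalar
\[
\tfrac12\bigl[(\Lambda,\Lambda+2\varrho)-(w,w+2\varrho)\bigr]=k-\tfrac12(\beta,\beta)+(\varrho,\beta)\le2k .
\]
The subspace of energy at most $k$ is invariant under raising operators. By Cauchy--Schwarz, $\sum_{i<j}X_{ij}E_{ij}$ has norm at most $s=\sqrt{2k}\,\|X\|_2$ on it. The vector $\pi_\Lambda(e^X)\psi-\psi$ has strictly higher weights than $\psi$, so it is orthogonal to $\psi$. Therefore
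\[
\|\pi_\Lambda(e^X)\psi\|^2\le1+(e^s-1)^2\le e^{3s^2}.
\]
The last step uses $(e^s-1)^2\le3s^2$ for $s\le1$, and $1+(e^s-1)^2\le e^{2s}$ for $s\ge1$.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $c_1\le1/32000$ be a small positive absolute constant, and take
\[
t=\frac{c_1}{nr},\qquad A=e^{-tH}=e^{-t(\Lambda,\Lambda)}\pi_\Lambda(e^{t\Lambda}),\qquad \eps_0=\sqrt{c_1/128}.
\]
By \eqref{eq:b}, $tb^2\ge c_1/(4\eps_n^2)\ge32$. Fix a unit vector $\psi\perp v$ of weight $\Lambda-\beta$ and energy $k$. For $g\in\mathrm U(d)$, write $u=u(g)$ and $f_\psi=\bra\psi U(g)^\dagger AU(g)\ket\psi$, and define $f_v$ in the same way.

\emph{Stage 1: a triangular factorization.} Let $B=e^{-t\Lambda/2}g^\dagger e^{t\Lambda}g\,e^{-t\Lambda/2}$. Since $\Lambda\ge0$ and $\|\Lambda\|_2\le n$, Duhamel's formula and \eqref{eq:u} give
\[
\|B-\id\|_2\le e^{tn}\,t\,\|g^\dagger\Lambda g-\Lambda\|_2\le\min\{2t\sqrt u,\ 3c_1\}.
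\]
Write a Hermitian matrix as $\Xi=2Y+X+X^\dagger$, with $Y$ real diagonal and $X$ strictly upper triangular. The map $\Xi\mapsto e^Ye^{X^\dagger}e^Xe^Y-\id$ is the identity plus terms of degree at least two. The Hilbert--Schmidt norm is submultiplicative and $\|X\|_2,\|Y\|_2\le\|\Xi\|_2$. Hence the remainder is $\frac12$-Lipschitz on a ball whose radius does not depend on $d$. For small $c_1$, the contraction principle yields
\[
B=e^Ye^{X^\dagger}e^Xe^Y,\qquad \|X\|_2,\|Y\|_2\le2\|B-\id\|_2\le4t\sqrt u .
\]

\emph{Stage 2: comparison with the highest weight.} We now have $g^\dagger e^{t\Lambda}g=T^\dagger T$ with $T=e^Xe^{Y+t\Lambda/2}$. Thus $f_v=e^{2(Y,\Lambda)}$, and Lemma~\ref{lem:raise} gives
\[
\frac{f_\psi}{f_v}=e^{-tk-2(Y,\beta)}\|\pi_\Lambda(e^X)\psi\|^2
\le\exp\Bigl[-tk\Bigl(1-\frac{16\sqrt u}b-96tu\Bigr)\Bigr].
\]
Here $16\sqrt u/b\le\frac12+128u/b^2\le\frac12+4tu$. With $s=400tu$, we obtain
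\begin{equation}\label{eq:ratio}
f_\psi\le f_v\exp\bigl[-tk\bigl(\tfrac12-\tfrac s4\bigr)\bigr].
\end{equation}

\emph{Stage 3: averaging.} Put $a=\min\{1,tk\}$. If $s\le1$, Jensen's inequality gives $f_v\ge e^{-tu}\ge\frac12$, and \eqref{eq:ratio} gives
\[
f_v-f_\psi\ge\tfrac12(1-e^{-tk/4})\ge a/10 .
\]
If $s>1$, then \eqref{eq:ratio} and $f_\psi\le1$ give $f_\psi-f_v\le1-e^{-tks/4}\le as$. In both cases,
\[
f_v-f_\psi\ge a\bigl(\tfrac1{10}-2s\bigr).
\]
By Lemma~\ref{lem:mean}, $\int s\,\dd\nu\le800c_1\le1/40$. Since $k\ge b$ and $tb\le1$, integration over $g$ yields
\[
\bra v\widetilde A\ket v-\bra\psi\widetilde A\ket\psi\ge\frac a{20}\ge\frac{tb}{20}=\frac{c_1\Delta}{40r}.\qedhere
\]
\end{proof}

\appendix

\section{Proof of the bosonic limit}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:boson}]
Write $U_n(z)=U(g_n(z))$, and let $B_{[k]}$ be the upper left $k\times k$ corner of a matrix $B$. We use the standard formula
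\begin{equation}\label{eq:minors}
\bra v\pi_\Lambda(B)\ket v=\prod_{k\le r}(\det B_{[k]})^{\Lambda_k-\Lambda_{k+1}}.
\end{equation}
Let $a$ be either $\id$ or $\rho$, with diagonal entries $a_i$. For $k\le r$, the Cauchy--Binet formula gives, uniformly for bounded $z,z'$,
\[
\frac{\det\bigl(g_n(z)^\dagger a\,g_n(z')\bigr)_{[k]}}{a_1\cdots a_k}
=1+\frac1n\sum_{\substack{\alpha=(i,j)\in\R\\ i\le k<j}}
\frac{\frac{a_j}{a_i}\bar z_\alpha z'_\alpha-\frac12|z_\alpha|^2-\frac12|z'_\alpha|^2}{x_i-x_j}+O(n^{-3/2}).
\]
Indeed, only the row set $\{1,\ldots,k\}$ and the sets obtained from it by one replacement contribute at this order. Since $\Lambda_i-\Lambda_j=n(x_i-x_j)+O(1)$, Eq.~\eqref{eq:minors} yields the locally uniform limits
\begin{equation}\label{eq:kernels}
\langle U_n(z)v,U_n(z')v\rangle\to\langle z|z'\rangle,\qquad
\langle U_n(z)v,S_nU_n(z')v\rangle\to\bra zS\ket{z'}.
\end{equation}
Here $S_n=\pi_\Lambda(\rho)/x^\Lambda$, and $S$ is diagonal in the number basis with entries $\prod_\alpha q_\alpha^{k_\alpha}$.

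(i) Choose a dense sequence of distinct points $z^{(0)}=0,z^{(1)},\ldots$. Their coherent vectors are linearly independent and have dense span. Apply Gram--Schmidt to the first $p_n$ vectors $U_n(z^{(l)})v$ and to the first $p_n$ vectors $\ket{z^{(l)}}$, where $p_n\to\infty$ slowly enough that the former are independent. Let $J_n$ be any isometry matching the two orthonormal lists. By \eqref{eq:kernels}, $J_nU_n(z^{(l)})v\to\ket{z^{(l)}}$ for each $l$. Density and \eqref{eq:kernels} then give $J_nU_n(z_n)v\to\ket z$ whenever $z_n\to z$.

The Baker--Campbell--Hausdorff formula gives $g_n(z_n)g_n(z')=g_n(z_n+z')e^{Y_n/n}$, with anti-Hermitian $Y_n\to Y=\frac12[X(z),X(z')]$. By \eqref{eq:minors},
\[
\bra vU(e^{Y_n/n})\ket v\to e^{\Tr\rho Y}=\exp\Bigl(\mathrm i\operatorname{Im}\sum_\alpha z_\alpha\bar z'_\alpha\Bigr).
\]
This limit has modulus one, so $U(e^{Y_n/n})$ asymptotically multiplies $v$ by it. It is the phase in the Weyl relation for $\mathsf D(z)\mathsf D(z')$. Hence $J_nU_n(z_n)J_n^\dagger\ket{z'}\to\mathsf D(z)\ket{z'}$ for every $z'$, which proves (i).

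(ii) The operators $S_n$ are positive contractions, so \eqref{eq:kernels} shows that $J_nS_nJ_n^\dagger\to S$ weakly. The nonzero spanning vectors in \eqref{eq:PBW} are eigenvectors of $S_n$ with eigenvalues $\prod_\alpha q_\alpha^{k_\alpha}$. Thus $\Tr S_n\le\Tr S$. For positive operators, weak convergence together with this trace bound implies convergence in trace norm. Normalizing proves (ii).

(iii) The function $\varphi(gK)=\sum_{(i,j)\in\R}|g_{ji}|^2$ vanishes only at $o$, where its Hessian is nondegenerate. By compactness, $n\varphi(y)\ge c\dist_n(o,y)^2$ for some $c=c_x>0$. For unitary $g$ we have $|\det g_{[k]}|^2\le\exp(-\sum_{i\le k<j}|g_{ji}|^2)$. So \eqref{eq:minors} and \eqref{eq:b} give $\Tr[PP_y]\le e^{-b\varphi(y)}$ for large $n$.

The density of $\vol_n$ in the chart is $d_\Lambda n^{-m}j(z/\sqrt n)$ for a fixed smooth function $j$. It converges locally uniformly to a constant $j_0$. Apply dominated convergence to $1=\int\Tr[PP_y]\,\dd\vol_n(y)$, noting that the region outside the chart contributes an exponentially small amount. This gives $1=j_0\int e^{-|z|^2}\dd^{2m}z$, so $j_0=\pi^{-m}$.

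(iv) By \eqref{eq:u} and \eqref{eq:b}, $u\ge b^2\varphi/2$. Lemma~\ref{lem:mean} then bounds $\int\dist_n(o,y)^2\,\dd\nu_n$ uniformly for large $n$, so the measures are tight in the chart. By (i) and (ii), every limit point $\nu'$ satisfies $\int\ket z\bra z\,\dd\nu'(z)=\theta_N$. Taking expectations of displacement operators determines the Fourier transform of $\nu'$, and hence $\nu'=\nu_\infty$.
\end{proof}

\end{document}
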